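# Resilient Distributed Optimization with a Trusted Connected Dominating Set: Honest-Diameter Rates with Near-Linear Additive Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—A trusted connected dominating set lets a network optimize despite arbitrarily many Byzantine agents, but this backbone can be far slower than the network around it. We show that untrusted agents can be used to remove the slowdown. Consider a synchronous undirected network of $n$ agents, $t$ of which are trusted and form a connected dominating set. Let $D$ be the largest distance between two trusted agents once the Byzantine agents are deleted. We give a protocol that almost surely executes $K$ iterations of any deterministic server-based algorithm in $O(DK+t\log^8 n)$ rounds. It knows neither $D$ nor the number of attackers, uses no signatures or secrets, and sends polynomially many real numbers per edge and round. In particular, a smooth, strongly convex average of the trusted costs with condition number $\kappa$ is minimized to relative accuracy $\varepsilon$ in $O(D\sqrt\kappa\log(1/\varepsilon)+t\log^8 n)$ rounds. The first term matches the attack-free lower bound for black-box first-order methods. The second is optimal in the worst case up to logarithmic factors. Without domination, the underlying broadcast problem can lose quadratically many rounds.**

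***Index Terms*—Distributed Optimization, Byzantine Attacks, Trusted Agents, Connected Dominating Set, Round Complexity**

## I. Introduction

Agents that jointly minimize a sum of costs depend on each other both for gradients and for relaying messages. A Byzantine agent can corrupt both. Local filtering contains the damage when a bound on the number of attackers is known and the graph is sufficiently robust [2]. Zhao, He and Wang [1], building on a consensus protocol of Abbas *et al.* [3], dispensed with that bound by assuming that the trusted agents form a connected dominating set (CDS). The guarantee stated for their algorithm is scalar and asymptotic, and concerns a weighted average of the trusted costs.

As [1, Remark 4] observes, the trusted agents could reach such a point by ignoring everyone else. One reason offered there for listening to the other agents is speed, and a simulation supports it. The possible gain is large. Accelerated descent on a backbone of diameter $D_T$ takes order $D_T\sqrt\kappa\log(1/\varepsilon)$ rounds [4]. If the attackers were known, $D_T$ could be replaced by the honest diameter $D$, which may equal $2$ when $D_T=t-1$. We ask whether this gain is available when the attackers are unknown and unlimited in number, and at what price.

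Existing results need other resources or measure other costs. In optimization, a malicious majority can be handled with stochastic side information about trustworthiness [5], [6]. Attackers can also be identified under statistical assumptions [7], and accelerated resilient methods are known when a server is available [8]. In distributed computing, the protocols of [9], [10] handle a bounded number of corrupted edges in well-connected graphs, with multiplicative overhead.

The closest idea is dispute control [11], which discards an edge once its ends disagree. Liang and Vaidya [12] use it to obtain high throughput, and Knockel *et al.* [13] bound the total number of corruptions in a purpose-built overlay. Both assume a Byzantine minority. Applied directly to our setting, dispute control pays one traversal of the backbone per discarded edge. The resulting additive bound, $|E|D_T$, can be cubic in $n$.

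We reduce the total price of an attack to about that of a single tour of the backbone. The trusted agents are grouped into cells of every dyadic size. The roughly $t/r$ cells of size $r$ can be misled only $\tilde O(t/r)$ times, and the next larger cells expose each mistake in $\tilde O(r)$ rounds. Here $\tilde O$ hides powers of $\log n$. Our contributions are as follows.

1. Under the CDS assumption, we construct a repeated broadcast among the trusted agents that has latency $O(D)$ and loses only $\tilde O(t)$ rounds over an infinite horizon.
2. We deduce that every deterministic server algorithm runs in $O(DK)+\tilde O(t)$ rounds with messages of polynomial size. This gives an accelerated linear rate to the exact minimizer of a smooth, strongly convex trusted average, in any dimension.
3. We prove that an additive $\Omega(t)$ is unavoidable in the worst case. For repeated broadcast this persists on backbones of small diameter, and the loss can be $\Omega(n^2)$ if the backbone is connected but not dominating.

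Section II sets up the problem, and Section III presents the protocol and its guarantees. Section IV gives examples and lower bounds. Sections V and VI discuss limitations and conclude. Proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Network Model

The network is a simple undirected graph $G=(V,E)$ with $n$ agents. In each synchronous round, an agent computes and then sends a message to each neighbor. A receiver knows which neighbor sent each message. Agents compute exactly with real numbers and can draw uniform random numbers. Logarithms are to base $2$.

The trusted set is $T$, with $t=|T|\ge2$. The adversarial set $V_a\subseteq V\setminus T$ is arbitrary, and the agents in $H=V\setminus V_a$ are *honest*. Agents know $G$ and $T$, but nothing further about $V_a$.

***Assumption 1:*** $G[T]$ is connected, and every agent outside $T$ has a neighbor in $T$.

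***Definition 1:*** The *honest diameter* is $D=\max_{u,v\in T}\operatorname{dist}_{G[H]}(u,v)$.

Thus $1\le D\le D_T\le t-1$, where $D_T$ is the diameter of $G[T]$.

***Remark 1:*** If agents only recognize their trusted neighbors, as in [1], the topology can be learned in $O(t)$ rounds. Trusted agents flood their neighbor lists on $G[T]$. They then flood the list that each untrusted agent reports to its first trusted neighbor, and keep an edge between untrusted agents if both ends report it. All honest edges are kept, and a fictitious edge has two adversarial ends, so it behaves like a real one.

### B. Distributed Optimization under Adversarial Attacks

Each honest agent $v$ has a convex differentiable cost $f_v:\mathbb R^d\to\mathbb R$. Put
$$f_T=\frac1t\sum_{v\in T}f_v,\qquad f_H=\frac1{|H|}\sum_{v\in H}f_v .$$
Exact minimization of $f_H$ is impossible in general [2]. We therefore aim at the exact minimizer of $f_T$, or at an approximate minimizer of $f_H$.

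*Attack model:* One adversary controls $V_a$ and may send different messages to different neighbors. It has unlimited computing power. It sees all costs, states, messages and past random draws, but not future draws.

***Definition 2:*** A *server algorithm* is a deterministic procedure with $K$ iterations. In iteration $i$ it computes a query $q_i\in\mathbb R^d$ from the earlier answers, and receives an answer in $\mathbb R^d$ from every agent. The correct answer of an honest agent is a fixed local function of $q_i$, such as $\nabla f_v(q_i)$. A run is *legal* if all honest answers are correct.

Every worst-case guarantee of a server algorithm holds for its legal runs.

### C. Problem of Interest

We want all honest agents to output the result of one legal run, as quickly as possible. The core task is *repeated broadcast*. Time is divided into epochs of equal length, and each trusted agent receives a payload at the start of every epoch. The epoch *succeeds* if every trusted agent decodes all payloads correctly within it. Agents need not know whether it succeeded. The rounds of the other epochs are *lost*.

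## III. Main Results

### A. Algorithm Design

We call the protocol RDO-A, for resilient distributed optimization with audits. It consists of three concurrent algorithms, built from the following objects.

**Links.** Give each untrusted agent $v$ a trusted neighbor $\gamma(v)$, its *guardian*, and put $\gamma(v)=v$ on $T$. Each edge $\{u,v\}$ with $\gamma(u)\ne\gamma(v)$ defines a *link* between these guardians, relayed along $\gamma(u),u,v,\gamma(v)$. A *step* consists of three rounds and carries one message each way on every link. *Time $k$* is the end of step $k$. Messages have a fixed format, and malformed ones are read as zero.

A link is *alive* at time $k$ if it has delivered every message unchanged so far, and *dead* otherwise. Let $\Gamma_k$ be the multigraph of alive links on $T$, with all links present for $k\le0$. These graphs decrease with $k$. They all contain a fixed spanning tree $\mathcal T$ of $G[T]$. Since the link of an edge with honest ends never dies,
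$$\operatorname{diam}\Gamma_k\le D\quad\text{for all }k. \tag{1}$$

**Fingerprints.** At time $k$, one end of a link lists its record of the traffic in both directions as $(z_i)$, in a canonical order. It draws a fresh uniform $\xi\in[0,1]$ and forms the *fingerprint* $(\xi,\sum_i z_i\xi^i)$. A nonzero polynomial has finitely many roots. Hence, almost surely, every fingerprint matches the other end's record exactly when the link is in $\Gamma_k$. We condition on this event, and the remaining analysis is deterministic.

**Cells.** Set
$$h=2\lceil\log t\rceil,\quad J=\lceil\log 2t\rceil,\quad M=n^2,$$
$$\ell_j=(2h+1)2^j,\quad a_j=(2h+2)\ell_{j+1},\quad \tau=\ell_0+a_0 .$$
For $0\le j\le J$, cut the $2t-1$ vertex visits of an Euler tour of $\mathcal T$ into consecutive blocks of $2^j$ visits. Agents whose first visits lie in the same block form a *level-$j$ cell*. These partitions are nested, and level-$0$ cells are singletons. Members of a level-$j$ cell are within distance $2^j-1$ in $\mathcal T$. The number $N_j$ of cells satisfies
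$$2^jN_j\le4t. \tag{2}$$

Let $\Gamma_k^j$ be $\Gamma_k$ with the level-$j$ cells contracted. A *cell round* is one step on the links, followed by $2^j-1$ steps in which each cell shares its data along $\mathcal T$. A cell can thus act as a single processor.

**Bundles.** A *$\lambda$-walk* makes $\lambda$ moves, each of which stays put or crosses a link. Put $\eta_s=1+\frac12+\dots+\frac1s$ and $\phi(s)=\eta_1+\dots+\eta_s$, with $\phi(0)=0$. Let $X,Z$ be vertices of $\Gamma_k^j$ within distance $\lambda$. The *bundle* $(X,Z,\lambda)$ is a list of $M$ $\lambda$-walks from $X$ to $Z$ that minimizes
$$\Phi=\sum_a\phi(x_a). \tag{3}$$
Here $a$ ranges over pairs consisting of a position in $\{1,\dots,\lambda\}$ and a directed move, and $x_a$ counts the walks making that move at that position. This is a minimum-cost flow problem. We fix a deterministic solver and give it only the links that lie on $\lambda$-walks from $X$ to $Z$.

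The first algorithm carries payloads between adjacent cells. It is launched at every level and at every time $k\ge0$. Throughout, a vote without a strict majority returns zero.

---

**Algorithm 1** (exchange $\mathrm{Ex}_j(k)$, from time $k$ to time $k+\ell_j$)

If $j=J$, flood the payloads on $\mathcal T$. Otherwise put $k_0=k-a_j$. An agent's *map* is its estimate of the links of $\Gamma_{k_0}$ that have an end in a cell within distance $2h$ of its own in $\Gamma^j_{k_0}$. For $k_0\le0$ the map is known, and items 1 and 2 are skipped.

1. *Audit.* At time $k_0$, each trusted agent enters the fingerprints of its links into $\mathrm{Ex}_{j+1}(k_0)$. It then lists each of its own links whose received fingerprint matches. If $j+1<J$, the link must also be in its map for that exchange.
2. *Gather.* For $i=1,\dots,2h+1$, it enters its list into $\mathrm{Ex}_{j+1}(k_0+i\ell_{j+1})$. It adds the lists received from its own level-$j$ cell and from cells joined to that cell by a listed link. At time $k$ it extracts its map from the list. Distances, balls and bundles below are computed from the map.
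3. *Send.* Each cell $X$ pools its payloads in one cell round. In the next $h$ cell rounds, it sends them along every walk of the bundle $(X,Z,h)$, for each $Z$ within distance $h$. Cell $Z$ takes the majority over the walks.
4. *Return.* In the last $h$ cell rounds, $Z$ sends everything it decoded backwards along the bundle $(Y,Z,h)$, for each $Y$ within distance $h$. Cell $Y$ takes the majority over the walks.
5. *Vote.* Cell $Y$ chooses the least even $\rho\ge0$ whose balls satisfy $|B(Y,\rho+2)|\le2|B(Y,\rho)|$. For each adjacent cell $X$, it outputs the majority of the reports about $X$ from the cells in $B(Y,\rho)$.

---

Since there are at most $t$ cells, $\rho\le h-2$. Each launch, stage, pair of cells and walk has its own message slot. A cell reads that slot from the link prescribed by its map.

Exchanges alone would cost a factor $\log t$ per hop. The second algorithm avoids this by also using sparse sets of links at full speed. Its counters rise by at most one per step, which limits what a short-lived lie can achieve.

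---

**Algorithm 2** (broadcast at scale $j$, with $R=2^j$ and epochs of $8R$ steps)

If $j=J$, flood the payloads on $\mathcal T$. Otherwise, an epoch starting at time $\sigma$ proceeds as follows.

1. *Global map.* In a scale-$(j+1)$ epoch starting at time $k$, every trusted agent adds to its payload its own links in its map for $\mathrm{Ex}_j(k)$. The current epoch uses the union of the lists from the last completed scale-$(j+1)$ epoch. The first two epochs use $\Gamma_0$.
2. *Fast graphs.* Fix a root $o\in T$ and a leader in each level-$j$ cell. In the global map, compute the bundle $(u,o,R)$ of every leader $u$ for which it exists. For $\omega=1,\dots,M$, let $S_\omega$ be the union of $\mathcal T$ and the $\omega$-th walks of these bundles.
3. *Counters.* For each $\omega$, source $s$ and payload bit $b$, put $y_s(r)=br$, and $y_v(0)=0$ for $v\ne s$. At time $k=\sigma+r$, with $1\le r\le7R$, the *current links* of $v$ are its own links in its map for $\mathrm{Ex}_0(k-\ell_0)$, or all its links if $k<\ell_0$. Over a current link to $u$, agent $v$ takes:
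   - a *fast offer*, the value $y_u(r-1)$ as received in step $k$, if the link is in $S_\omega$;
   - a *slow offer*, the value $y_u(r-\ell_0)$ as delivered by $\mathrm{Ex}_0(k-\ell_0)$, if $r\ge\ell_0$.

   An agent $v\ne s$ increases its counter by one if some offer exceeds it, and otherwise leaves it unchanged.
4. *Decode.* Index $\omega$ votes $1$ at $v$ if $y_v(7R)\ge R$, and $0$ otherwise. Agent $v$ takes the majority over $\omega$.

---

A real entry $x$ is treated as the family of bits $\mathbf 1[x\ge\theta]$, $\theta\in\mathbb R$. As a function of $\theta$, each counter has the form $\#\{i\le7R:z_i\ge\theta\}$ with $z_i\in\mathbb R\cup\{-\infty\}$, and it is sent as the list $(z_i)$. The update $y\leftarrow\max\{y,\min\{y+1,\text{largest offer}\}\}$ preserves this form. The decoded entry is the largest $\theta$ whose bit is decoded as $1$, or zero if there is none.

The third algorithm turns broadcasts that sometimes fail into a computation whose output is always legal. A *record* of a trusted agent consists of a pair $(i,q)$ and the answers to $q$ of all agents it guards, itself included. To *replay* a set of records, run the server algorithm until it ends or reaches a pair $(i,q_i)$ for which some trusted agent's record is missing.

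---

**Algorithm 3** (one separate copy for each scale $j=0,\dots,J$)

1. Flood each new record on $\mathcal T$, with its creation time. In every epoch, also broadcast one's own records from the last $t$ steps by Algorithm 2.
2. At $7\cdot2^j$ steps into the epoch, replay the records received on $\mathcal T$ together with those just decoded, resolving conflicts arbitrarily. If the replay stops at $(i,q)$ and the agent has no record of its own for this pair, it collects the answers in the next step and creates one.

**Output:** At every time, replay each copy using only records received on $\mathcal T$ that are at least $t$ steps old. When some replay first completes, output its result, with ties broken by the least $j$. Guardians pass the result on.

---

### B. Convergence and Optimality of RDO-A

*1) Total Damage to a Bundle:* Fix $j,X,Z,\lambda$. For $k\le k'$, take the bundle in $\Gamma_k^j$ and count the moves that use links dead at time $k'$. Let $\operatorname{loss}(k,k')$ be this count divided by $M$, or zero if there is no bundle. Put $\beta=2\eta_M+2=O(\log n)$.

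***Lemma 1:*** If $k_1\le k_1'\le k_2\le k_2'\le\cdots$, then $\sum_i\operatorname{loss}(k_i,k_i')\le\lambda\beta$.

*Proof:* See Appendix A. ∎

This is a discrete form of the entropy argument behind Component Hedge [14].

*2) Reliability of the Exchanges:* For $j<J$, call $\mathrm{Ex}_j(k)$ *sound* if all maps are correct and every trusted agent obtains the true payloads of its own and all adjacent cells in $\Gamma^j_{k-a_j}$. Level-$J$ exchanges deliver all payloads and are always called sound. Put $\Lambda=th^6\log n$.

***Lemma 2:*** Under Assumption 1, for each $j$ the times $k$ at which $\mathrm{Ex}_j(k)$ is unsound are covered by intervals of total length $O(\Lambda)$, each of length at least $16\cdot2^j$.

*Proof:* See Appendix B. ∎

The exchange combines two-stage routing [15] with ball growing [16]. Each level rebuilds its maps using only higher levels. For this reason the losses of different levels add up and do not multiply.

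*3) Detours around Dead Links:* The next lemma applies the greedy spanner construction [17] in reverse order of death. It is used only in the analysis.

***Lemma 3:*** Under Assumption 1, there are link costs $c(e)\ge0$ with $\sum_ec(e)=O(th^2)$ and the following property. Let $k\le k'$, and let $P$ be a path in $\Gamma_k$ with $p$ links outside $\Gamma_{k'}$. Then its ends are joined by a path in $\Gamma_{k'}$ that has at most
$$hp+\sum_{e\in\Gamma_k\setminus\Gamma_{k'}}c(e)$$
links outside $P$.

*Proof:* See Appendix C. ∎

*4) Round Complexity:* The three lemmas give the broadcast guarantee, and the main theorem follows from it.

***Theorem 1:*** Let Assumption 1 hold, and let $j\le J$ satisfy $2^j\ge D$. Against every adversary, Algorithm 2 at scale $j$, whose epochs last $24\cdot2^j$ rounds, almost surely loses $O(t\log^7t\,\log n)$ rounds over the infinite horizon.

*Proof:* See Appendix D. ∎

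***Theorem 2:*** Let Assumption 1 hold. For every deterministic server algorithm with $K$ iterations and every adversary, RDO-A almost surely makes all honest agents output the result of the same legal run within
$$48DK+O(t\log^7t\,\log n) \tag{4}$$
rounds. The implied constant is absolute. Each message consists of $\operatorname{poly}(n,d)$ real numbers, and each honest agent answers at most one query per round.

*Proof:* See Appendix E. ∎

***Corollary 1:*** Let Assumption 1 hold, let $0<\varepsilon\le1/2$, and let $x_0$ be a common initial point. Let $\mu,L$ be known, with $\kappa=L/\mu$. The following hold almost surely.

i) Suppose $f_T$ is $\mu$-strongly convex and $L$-smooth. For any number of attackers, within $O(D\sqrt\kappa\log(1/\varepsilon)+t\log^8n)$ rounds the honest agents agree on a point $x$ with
$$f_T(x)-\min f_T\le\varepsilon\,(f_T(x_0)-\min f_T).$$

ii) Suppose $f_H$ is $\mu$-strongly convex and $L$-smooth, and $n_a=|V_a|<n/4$ is known. Suppose also that $|H|^{-1}\sum_{v\in H}\|\nabla f_v-\nabla f_H\|^2\le\zeta^2$ everywhere. Within $O(D\kappa\log(1/\varepsilon)+t\log^8n)$ rounds the honest agents agree on a point $x$ with
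$$f_H(x)-\min f_H\le\varepsilon\,(f_H(x_0)-\min f_H)+O\!\left(\frac{n_a\zeta^2}{n\mu}\right).$$

*Proof:* See Appendix E. ∎

***Remark 2:*** Silent attackers reduce the network to $G[H]$. Scaman *et al.* [4, Corollary 1 and Appendix A.1] split a quadratic on $\ell_2$ between two agents at distance $D$, and show that black-box first-order methods then need $\Omega(D\sqrt\kappa\log(1/\varepsilon))$ rounds for large $\kappa$ and small $\varepsilon$. Thus the leading term in i) matches the lower bound for such methods even when they are told $V_a$. Part ii) uses the costs of the untrusted honest agents as well, and places no restriction on where the attackers sit.

## IV. Examples and Lower Bounds

We examine three networks analytically. Let $m\ge1$ and $\lambda\ge2$ be integers.

*Network 1* is a trusted path of $t$ agents with two untrusted hubs, each adjacent to the whole path. If one hub is honest, then $D\le2$ while $D_T=t-1$. Corollary 1 replaces the backbone's $t\sqrt\kappa\log(1/\varepsilon)$ rounds by $O(\sqrt\kappa\log(1/\varepsilon))+\tilde O(t)$.

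*Network 2* has a trusted center with $m$ trusted legs of length $\lambda$, so $t=m\lambda+1$ and $D_T\le2\lambda$. Each leg has two untrusted hubs, adjacent to the center and to the whole leg. If each leg keeps an honest hub, then $D\le4$.

*Network 3* is a trusted path of $t=m\lambda+1$ agents. Every $m$-th agent, including both ends, is joined to a common untrusted center by its own chain of $m$ diamonds. A diamond joins two consecutive vertices of a chain through an upper and a lower relay. All added vertices are untrusted, and $n=O(t)$. If the only attackers are one relay per diamond, then $D\le5m$. Here $T$ is connected but not dominating.

***Theorem 3:*** The following hold for every protocol, randomized or not, with messages of any size.

i) In Network 1, there are scalar quadratic costs with $\kappa=1$ and an attack with $D\le2$ such that, with probability at least $1/2$, some trusted agent's estimate after $t-2$ rounds has no smaller $f_T$-value than $x_0=0$.

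ii) In Network 2, repeated broadcast with epochs shorter than $\lambda$ rounds loses at least $(t-1)/8$ rounds in expectation, for some payloads and some attack with $D\le4$.

iii) In Network 3, repeated broadcast with epochs shorter than $t-1$ rounds loses at least $m(t-2)/4$ rounds in expectation, for some payloads and some attack with $D\le5m$.

*Proof:* See Appendix F. ∎

By i), the additive term in (4) is optimal in the worst case up to logarithmic factors. By ii), the size $t$ in Theorem 1 cannot be replaced by the diameter $D_T$. In iii), take $\lambda$ to be a large constant. Epochs of $48D$ rounds then lose $\Omega(n^2)$ rounds, so Theorem 1 is false without domination.

## V. Discussions

*Message Size:* RDO-A is a result about round complexity. Its messages are polynomial but large, and we have not optimized the logarithmic factors. We do not know whether (4) is attainable with a constant number of vectors per edge and round.

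*Scope of the Model:* With unforgeable signatures the problem is easy: distribute verification keys on the backbone and flood signed messages. Our result holds against an unbounded adversary from whom nothing is hidden. It does not cover asynchronous networks. It also excludes randomized server algorithms, because speculative queries could reveal their random choices early.

## VI. Conclusion

In a synchronous network with a trusted CDS and messages of polynomial size, every deterministic server algorithm runs within a constant factor of the honest network's latency per iteration. Any number of unidentified attackers adds only $\tilde O(t)$ rounds in total, which is optimal in the worst case up to logarithmic factors. The acceleration from untrusted agents suggested in [1] is therefore achievable under every attack in this model.

## APPENDIX

### A. Proof of Lemma 1

The pairs $a$ in (3) are the arcs of a network with $\lambda$ layers. Each layer has at most $t+2|E|\le M$ arcs. A bundle is a path decomposition of a minimum-cost integral flow of value $M$.

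Extend $\phi$ linearly between integers. Replacing each arc by $M$ unit arcs with costs $\eta_1<\dots<\eta_M$ shows that this flow can be found in polynomial time and is also optimal among fractional flows. Its cost satisfies $0\le\Phi\le\lambda M\eta_M$.

Suppose bundles exist at times $k_i$ and $k_{i+1}$, with flows $x$ and $x'$. Then $x'$ is feasible at time $k_i$. Let $g_a$ be the one-sided slope of $\phi$ at $x_a$ on the side of $x'_a$, chosen arbitrarily if the two are equal. Optimality of $x$ gives $\sum_ag_a(x'_a-x_a)\ge0$. Therefore
$$\Phi(x')-\Phi(x)\ge\sum_a\big[\phi(x'_a)-\phi(x_a)-g_a(x'_a-x_a)\big].$$

Every bracket is nonnegative by convexity. For a deleted arc with $x_a=s\ge1$, we have $x'_a=0$, and the bracket equals
$$s\eta_s-\phi(s)=s-\eta_s\ge(s-1)/2 .$$
If $\delta_i$ arcs are deleted between $k_i$ and $k_{i+1}$, it follows that
$$M\operatorname{loss}(k_i,k_i')\le2\big(\Phi(x')-\Phi(x)\big)+\delta_i .$$

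The costs telescope, and $\sum_i\delta_i\le\lambda M$. The last index with a bundle, if there is one, has loss at most $\lambda$, and later indices have loss zero. The total is at most $\lambda(2\eta_M+2)$. ∎

### B. Proof of Lemma 2

Fix $j<J$ and $k$, and take balls and bundles in $\Gamma^j_{k-a_j}$. Call a pair $(X,Z)$ within distance $h$ *broken* if its bundle $(X,Z,h)$ has $\operatorname{loss}(k-a_j,k+\ell_j)\ge1/2$. For an unbroken pair, more than half of the walks stay alive throughout $\mathrm{Ex}_j(k)$.

Call $k$ a *level-$j$ breach* if, for some cell $X$ and integer $0\le\rho\le h$, the pair $(X,Z)$ is broken for at least one sixth of the cells $Z\in B(X,\rho)$.

**Step 1: there are few breaches.** Consider breaches pairwise at least $a_j+\ell_j$ apart, so that Lemma 1 applies to their windows. Assign to each a witnessing triple $(X,\rho,b)$ with $2^b\le|B(X,\rho)|<2^{b+1}$.

Fix one triple. Balls shrink with time, so the balls at its breaches all lie in the first one. The bundles from $X$ to the cells of that ball have total loss at most $2^{b+1}h\beta$. Each breach contributes at least $2^b/12$. The triple therefore has at most $24h\beta$ breaches.

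There are $O(N_jh^2)$ triples. Choosing separated breaches greedily from left to right, we conclude that all level-$j$ breaches are covered by
$$Q_j=O(N_jh^3\beta) \tag{5}$$
intervals of length $a_j+\ell_j$.

**Step 2: a criterion for soundness.** Suppose that $k$ is not a level-$j$ breach, and that all level-$(j+1)$ exchanges launched in $[k_0,k]$ are sound, where $k_0=k-a_j$. We show that $\mathrm{Ex}_j(k)$ is sound.

First consider the maps, which need an argument only for $k_0>0$. A link that the audit excludes because of the level-$(j+1)$ map was dead at time $k_0-a_{j+1}$, hence also at $k_0$. For any other link, the ends lie in equal or adjacent level-$(j+1)$ cells, so the true fingerprint arrives. Each agent thus lists exactly its own links in $\Gamma_{k_0}$.

A gathering exchange launched at $k'\le k$ either has level $J$ or serves all links of $\Gamma_{k'-a_{j+1}}\supseteq\Gamma_{k_0}$. Since cells are nested, every list that an agent reads is genuine. By induction, after the $i$-th gathering exchange it knows all links of $\Gamma_{k_0}$ with an end in a cell within distance $i-1$ of its own. Taking $i=2h+1$ shows that the maps are correct.

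Every cell on a walk of a bundle $(X,Z,h)$ is within distance $h$ of $X$. Its map contains all $h$-walks from $X$, so it computes the same bundle. Hence an unbroken bundle transmits correctly by majority, in either direction.

Now let $X$ be adjacent to $Y$, and let $\rho$ be the radius chosen by $Y$. Then
$$B(Y,\rho)\subseteq B(X,\rho+1)\subseteq B(Y,\rho+2).$$
Fewer than $|B(Y,\rho)|/6$ cells $Z\in B(Y,\rho)$ have $(Y,Z)$ broken. Fewer than $|B(X,\rho+1)|/6\le|B(Y,\rho)|/3$ have $(X,Z)$ broken. So a strict majority of the reports about $X$ are correct. Payloads within a cell travel on $\mathcal T$, and soundness follows.

**Step 3: summing over levels.** We claim that if $\mathrm{Ex}_j(k)$ is unsound, then for some $j\le i<J$ there is a level-$i$ breach in $[k-(a_i-a_j),k]$.

Use downward induction on $j$. By Step 2, either $k$ is a level-$j$ breach, or $\mathrm{Ex}_{j+1}(k')$ is unsound for some $k'\in[k-a_j,k]$. In the second case the claim follows from $a_{j+1}=2a_j$, which gives
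$$k'-(a_i-a_{j+1})\ge k-(a_i-a_j).$$

The unsound times are therefore covered by $Q_i$ intervals of length $3a_i\ge16\cdot2^j$ for each $i\ge j$. By (2) and (5), their total length is
$$\sum_iO(N_ih^3\beta\cdot h^22^i)=O(Jth^5\beta)=O(\Lambda).\qquad∎$$

### C. Proof of Lemma 3

Order the links with the edges of $\mathcal T$ first and the others by decreasing time of death. Links that never die have death time $\infty$. Each $\Gamma_k$ is then an initial segment.

Scan the links in this order, keeping all tree edges. The *detour* of a nontree link is a shortest path between its ends among the links kept earlier. Keep the link if its detour is longer than $h$. Let $c(e)$ be the detour length for kept nontree links, and zero for all other links.

Fix $j$, and view the links with $c(e)>h2^j$ as a multigraph on the level-$j$ cells. It has no cycle of length at most $h$, counting loops and parallel pairs. Otherwise the last link of the cycle could be bypassed by at most $h-1$ earlier kept links and $h$ tree paths of length at most $2^j-1$. That bypass is shorter than $h2^j$.

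This multigraph has fewer than $2N_j$ links. If not, repeatedly deleting vertices of degree at most two would leave a subgraph of minimum degree three. With no cycle of length at most $h$, a ball of radius $h/2$ in that subgraph would have more than $2^{h/2}\ge t$ vertices.

Every nonzero cost lies in $(h2^j,h2^{j+1}]$ for some $0\le j\le J$. By (2),
$$\sum_ec(e)\le\sum_{j=0}^Jh2^{j+1}\cdot2N_j=O(th^2).$$

Now take $P$, and let "dead" refer to time $k'$. Replace each dead link of $P$ that was not kept by its detour, and erase loops. This inserts at most $hp$ links, and every remaining dead link is a kept one. Then repeatedly replace the dead link on the path that is last in the order by its detour, and erase loops.

Detours use only earlier kept links. Hence the path stays in $\Gamma_k$, and no link is replaced twice. Replacing $e$ inserts at most $c(e)$ links, which proves the bound. ∎

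### D. Proof of Theorem 1

Let $F_j$ be the number of failed scale-$j$ epochs. Then $F_J=0$. Fix $j<J$ with $R=2^j\ge D$.

**Step 1: global maps.** Call an epoch *informed* if it is one of the first two, or if its map comes from a successful scale-$(j+1)$ epoch whose start $k$ has $\mathrm{Ex}_j(k)$ sound. By Lemma 2, only $O(\Lambda/R)$ multiples of $16R$ are unsound times. Each scale-$(j+1)$ epoch supplies two epochs. So at most
$$2F_{j+1}+O(\Lambda/R) \tag{6}$$
epochs are uninformed.

In an informed epoch, all trusted agents use the same graph $\Gamma_{k'}$. If the epoch ends at $k''$, then $k''-k'\le a_j+32R$. By (1), every leader has a bundle. Each $S_\omega\subseteq\Gamma_{k'}$ therefore has diameter at most $4R$, through the leaders and the root.

**Step 2: one index in an informed epoch.** Define:

- $w$, the number of steps $k\ge\ell_0$ of the epoch for which $\mathrm{Ex}_0(k-\ell_0)$ is unsound;
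- $p_\omega$, the number of links of $S_\omega$ outside $\Gamma_{k''}$;
- $C=\sum_{e\in\Gamma_{k'}\setminus\Gamma_{k''}}c(e)$.

We claim that $\omega$ votes correctly for all sources, receivers and bits whenever
$$\Delta_\omega:=w+\tau p_\omega+\ell_0C<R. \tag{7}$$

Call a step $k$ of the epoch *bad* if it is counted by $w$, or if some link of $S_\omega$ lies in $\Gamma_{k-\tau}\setminus\Gamma_k$. Each link causes at most $\tau$ bad steps, so there are at most $w+\tau p_\omega<R$ of them. In any other step, the current links are those of $\Gamma_{k-\tau}\supseteq\Gamma_{k''}$, and every offer is the sender's true counter value.

If $b=0$, the largest counter can grow only in a bad step, and then by one. All counters stay below $R$, so the vote is $0$.

Let $b=1$. Apply Lemma 3 to a path of length at most $4R$ in $S_\omega$ from the source $s$ to a receiver $v$. We get a path $s=v_0,v_1,\dots,v$ in $\Gamma_{k''}$. Give its links weight $1$ if they are in $S_\omega$, and weight $\ell_0$ otherwise. Since $h\ell_0\le\tau$, its total weight is at most
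$$4R+\ell_0(hp_\omega+C)<5R .$$

Let $W_i$ be the weight of the path up to $v_i$, and let $\operatorname{bad}(r)$ count the bad steps among the first $r$ of the epoch. As in progress arguments for interactive coding [18], we show
$$y_{v_i}(r)\ge r-W_i-\operatorname{bad}(r) \tag{8}$$
by induction on $i$ and then on $r$.

The inequality is immediate if $i=0$ or $r\le W_i$. In a bad step, its right side does not grow and the counter does not fall. In any other step, $v_i$ receives the offer $y_{v_{i-1}}(r-W_i+W_{i-1})$, which is at least the right side of (8). The same lower bound holds for $y_{v_i}(r-1)+1$. The new counter is at least the smaller of these two numbers, so (8) follows.

Thus $y_v(7R)>7R-5R-R=R$, and the vote is $1$. Condition (7) does not depend on the bit. For a real entry it therefore covers all thresholds $\theta$ at once.

**Step 3: counting failures.** If an informed epoch fails, at least half of the indices violate (7). The mean $\bar\Delta$ of the $\Delta_\omega$ is then at least $R/2$.

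Split the epochs by their index modulo $\chi=\lceil(a_j+32R)/(8R)\rceil=O(h^2)$. Within one class, the windows $[k',k'']$ have disjoint interiors. The mean $\bar p$ of the $p_\omega$ is at most the sum of $\operatorname{loss}(k',k'')$ over the leaders' bundles. Summing over informed epochs, Lemmas 2, 1 and 3 give, respectively,
$$\sum w=O(\Lambda),\qquad\sum\bar p\le\chi N_jR\beta\le4\chi t\beta,\qquad\sum C=O(\chi th^2).$$
Since $\tau=O(h^2)$ and $\ell_0=O(h)$, we get $\sum\bar\Delta=O(\Lambda)$. Hence $O(\Lambda/R)$ informed epochs fail. Together with (6), this yields
$$2^jF_j\le2^{j+1}F_{j+1}+O(\Lambda).$$
The same inequality holds at every larger scale below $J$. Summing gives $2^jF_j=O(J\Lambda)=O(t\log^7t\,\log n)$. ∎

### E. Proofs of Theorem 2 and Corollary 1

**Correctness.** Within one copy, a trusted agent creates at most one record for each pair $(i,q)$ and never changes it. The honest answers in that record are correct. Any replay of genuine records is therefore a prefix of a legal run. The output rule uses only genuine records that have reached all trusted agents. So all trusted agents output the same legal result, and honest untrusted agents receive it from their guardians.

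**Time.** Choose $j\le J$ with $D\le2^j<2D$. At the decoding time of a successful epoch, every trusted agent holds exactly the existing records of this copy. Those from the $t$ steps before the epoch were just broadcast, the older ones arrived on $\mathcal T$, and none has been created since the epoch began.

Unless the run is complete, all replays therefore stop at the same pair $(i,q)$. The missing records for that pair are created before the epoch ends. Each successful epoch thus advances the run by at least one iteration, and failed epochs undo nothing.

The run is complete after $K+F_j$ epochs. All honest agents have output a result by round
$$24\cdot2^j(K+F_j)+3t+1 .$$
Theorem 1 now gives (4).

**Resources.** Exchanges above level $0$ carry only fingerprints and lists of links, whose size is $\operatorname{poly}(n)$ at every level. Broadcast payloads contain at most $t$ records and a list of links. Level-$0$ exchanges carry the corresponding counters. There are polynomially many concurrent launches, pairs of cells and walks, so messages have size $\operatorname{poly}(n,d)$.

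Copy $j$ asks queries at times congruent to $7\cdot2^j$ modulo $8\cdot2^j$. These are odd multiples of $2^j$, so no two copies ask at the same time. This proves Theorem 2.

**Corollary 1.** For i), the server ignores untrusted answers and runs Nesterov's method on $f_T$. By [19, Section 2.2], its gap after $K$ iterations is at most
$$(1-\kappa^{-1/2})^K\Big(f_T(x_0)-\min f_T+\tfrac\mu2\|x_0-x^*\|^2\Big)\le2e^{-K/\sqrt\kappa}\big(f_T(x_0)-\min f_T\big),$$
where $x^*$ minimizes $f_T$. Take $K=\lceil\sqrt\kappa\ln(2/\varepsilon)\rceil$.

For ii), we use [8, Sections 2.2 and 2.3.1]. Under the stated hypotheses there is a deterministic aggregation rule with robustness coefficient $\nu=O(n_a/n)$. Gradient descent with this rule and step $1/L$ has, in every legal run, gap at most
$$(1-1/\kappa)^K\big(f_H(x_0)-\min f_H\big)+\nu\zeta^2/\mu .$$
Take $K=\lceil\kappa\ln(1/\varepsilon)\rceil$. Both claims follow from Theorem 2. ∎

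### F. Proof of Theorem 3

We use a standard indistinguishability argument. Let $A_0,A_1$ be disjoint sets of untrusted agents that have followed the protocol so far, and let $p$ be trusted. Continue with two executions that share their random draws. In execution $b\in\{0,1\}$, agent $p$ receives input $b$ and the agents in $A_b$ are honest. Each agent in $A_{1-b}$ is adversarial and sends what it sends in execution $1-b$. The adversary achieves this by simulating the other execution round by round.

All agents in $A_0\cup A_1$ send identical messages in the two executions. By induction on $r$, an agent at distance greater than $r$ from $p$ in $G-A_0-A_1$ has the same view in both for the next $r$ rounds.

**Part i).** Let $A_0,A_1$ be the two hubs, and let $p$ be an end of the path. Its two inputs are the costs $(x-t)^2/2$ and $(x+t)^2/2$. All other costs are $x^2/2$. The points that improve on $0$ form the interval $(0,2)$ in one execution and $(-2,0)$ in the other. After $t-2$ rounds, the opposite end has the same estimate in both. In one of them, it therefore improves on $0$ with probability at most $1/2$.

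**Part ii).** Draw independent fair bits $b_1,\dots,b_m$, and run $m$ consecutive phases. Each phase consists of as many whole epochs as fit into $\lambda-1$ rounds, so it lasts at least $(\lambda-1)/2$ rounds.

In phase $i$, apply the construction with $b=b_i$ to the two hubs of leg $i$. Let $p$ be the tip of that leg, with payload $b_i$ in every epoch of the phase. All other payloads are zero. The adversarial hub follows the protocol before its phase and is silent afterwards.

Without these two hubs, the center is at distance $\lambda$ from $p$. Its view during the phase is thus independent of $b_i$, and each epoch of the phase fails with probability at least $1/2$. The expected loss is at least $m(\lambda-1)/4\ge(t-1)/8$. Some fixed choice of the bits attains this bound.

**Part iii).** Proceed in the same way, with $p$ an end of the path. In phase $i$, let $A_0$ and $A_1$ be the upper and the lower relays of the $i$-th diamonds of all chains. Deleting both sets cuts every chain, so the two ends of the path are at distance $t-1$. Each phase now consists of as many whole epochs as fit into $t-2$ rounds, and lasts at least $(t-2)/2$ rounds. The expected loss over the $m$ phases is at least $m(t-2)/4$. ∎
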